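# Observer-based Control of Input-Constrained Multi-agent Systems under Bounded-Time STL Specifications: The Robustness Cost of Decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a decentralized observer-based controller for multi-agent systems whose tasks are arbitrary bounded-time Signal Temporal Logic (STL) formulas over Lipschitz predicates. The agents have known control-affine dynamics, constrained inputs and bounded additive disturbances, and may be underactuated. The task graph is arbitrary, and the synchronous network may be directed and switching. If information crosses each connected component of the task graph within $D$ rounds of length $h$, the controller guarantees the best centralized robustness up to $O(\min\{1,Dh\})$. On every time-invariant network, this order is optimal in the worst case. For linear agents with concave always-tasks, overlapping local observers give a refined bound. On undirected networks it is worst-case optimal up to a logarithmic factor and a factor depending on the task degree. The design is finite but may take exponential time.

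**Keywords:** Multi-agent systems, Signal Temporal Logic, Observer-based control, Input constraints, Communication delay, Performance limits.

## 1. Introduction

In a multi-agent system (MAS), each agent acts on its own measurements and on what the network delivers to it. When actuation is limited, an agent cannot cancel every disturbance by itself, and the others have to adapt to what has happened to it. The objectives that the system can guarantee then depend on how quickly information travels.

Signal Temporal Logic (STL) (Maler and Nickovic, 2004) expresses such objectives and measures their satisfaction by a robustness value (Donzé and Maler, 2010). Funnel controllers for STL fragments were developed by Lindemann and Dimarogonas (2021) and Liu et al. (2025), and barrier functions for nested formulas by Peng et al. (2026). Tasks that couple non-communicating agents can be decomposed along the network (Marchesini et al., 2025) or handled by estimation.

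The starting point of this paper is the estimation-based result of Zaccherini et al. (2026a, Thm. 23). It guarantees task satisfaction under the following restrictions:

- The agents are fully actuated and their inputs are unconstrained.
- The tasks have the form $G\psi$, $F\psi$ or $FG\psi$, where $\psi$ has concave robustness and meets a nonvanishing-gradient condition.
- The task graph is acyclic, and task neighbors in the same cluster communicate.
- The network is fixed, undirected and instantaneous.

The extended version (Zaccherini et al., 2026b) keeps full actuation, the fragment and acyclicity. Zaccherini et al. (2026c) allow directed switching networks with a dwell time, and obtain convergence to a neighborhood of a target set under an input-to-state stability hypothesis.

In this paper, all four restrictions are removed by a different observer and controller, and the outcome is compared with the best centralized strategy. For known models and a synchronous network, Theorem 1 bounds the loss of robustness by a constant times the communication latency. It also gives a refined, local bound for linear agents with concave always-tasks. Corollary 1 returns to the partly unknown, fully actuated agents of Zaccherini et al. (2026a), and replaces all their hypotheses on the tasks by satisfiability with positive robustness. Theorem 2 gives worst-case lower bounds on time-invariant graphs. They match the general bound up to an absolute constant, and nearly match the refined bound on undirected networks. In exchange, the controller is not in closed form: it uses a finite, possibly very large table computed from the models and tasks of a team of agents.

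Several ingredients are borrowed. Steering a plant along a simulated copy is the guide principle of Krasovskii and Subbotin (1988). The encoder is a sigma-delta modulator (Inose and Yasuda, 1963), and acting on commonly known data is standard under delayed sharing (Nayyar et al., 2011). Pola et al. (2018) compared decentralized and centralized symbolic control for regular-language specifications. Floréen et al. (2007) averaged overlapping local solutions of static max-min linear programs, and proved lower bounds on specially built graphs from indistinguishable local views. The program (5) below is a variant of those that Bell and Nagórko (2021) associate with Yu's property A, whose duals are flow problems.

Section 2 fixes the setting and introduces the observer. Section 3 relates the robustness of the estimates to that of the agents. Section 4 contains the controller and the main theorem, and Section 5 the lower bounds. Section 6 evaluates the bounds on two network families, and Section 7 lists open questions.

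## 2. Preliminaries and Problem Setting

**Notation:** For a vector, $|x|$ is the maximum norm and $\|x\|$ the Euclidean norm. For a finite set, $|A|$ is the cardinality, and $q(A):=\sum_{j\in A}q_j$. We set $\operatorname{sgn}0:=1$. Inputs and disturbances are measurable signals.

### 2.1 Signal Temporal Logic (STL)

A predicate $\mu$ is an inequality $\mathcal P(x)\ge0$. We allow all formulas

$$\phi::=\mu\mid\neg\phi\mid\phi_1\wedge\phi_2\mid G_{[a,b]}\phi\mid\phi_1U_{[a,b]}\phi_2,\qquad 0\le a\le b<\infty. \tag{1}$$

Disjunction and $F_{[a,b]}\phi:=\neg G_{[a,b]}\neg\phi$ are derived operators. The robustness of a continuous signal $x$ is

$$\begin{aligned}
\rho^\mu(x,t)&=\mathcal P(x(t)),\qquad \rho^{\neg\phi}=-\rho^\phi,\qquad \rho^{\phi_1\wedge\phi_2}=\min\{\rho^{\phi_1},\rho^{\phi_2}\},\\
\rho^{G_{[a,b]}\phi}(x,t)&=\min_{s\in[t+a,t+b]}\rho^\phi(x,s),\\
\rho^{\phi_1U_{[a,b]}\phi_2}(x,t)&=\max_{s\in[t+a,t+b]}\min\Big\{\rho^{\phi_2}(x,s),\min_{s'\in[t,s]}\rho^{\phi_1}(x,s')\Big\}.
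\end{aligned}$$

Write $\rho^\phi(x):=\rho^\phi(x,0)$. A positive value implies satisfaction. Fix $T>0$ such that $\rho^\phi(x)$ depends only on $x|_{[0,T]}$.

Negation, minima and maxima preserve Lipschitz constants. Hence, if all predicate functions are $L$-Lipschitz on a set containing the values of $x$ and $y$, induction on (1) gives

$$|\rho^\phi(x)-\rho^\phi(y)|\le L\max_{t\in[0,T]}|x(t)-y(t)|. \tag{2}$$

A *concave always-task* is a formula built from concave predicates using only $\wedge$ and $G$. Its robustness is a concave function of the signal. The tasks of Zaccherini et al. (2026a) take this form once an instant is selected for each eventually operator, as is done there.

### 2.2 Multi-agent systems

Each agent $i\in\mathcal V=\{1,\dots,N\}$ measures its own state, which obeys

$$\dot x_i=\Phi_i(x_i,u_i)+w_i,\qquad \Phi_i(x_i,u_i):=f_i(x_i)+g_i(x_i)u_i,\qquad x_i\in\mathbb R^{n_i}. \tag{3}$$

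**Assumption 1.** (i) $x_i(0)\in X_i$, $u_i(t)\in U_i$ and $w_i(t)\in W_i$. Here $X_i$ is compact, $U_i$ is nonempty, compact and convex, and $W_i=\prod_{l=1}^{n_i}[-\bar w_{il},\bar w_{il}]$ with $\bar w_{il}\ge0$. (ii) $f_i$ and $g_i$ are locally Lipschitz, and all such solutions remain in a compact set $K_i$ on $[0,T]$. (iii) The predicate functions are $L$-Lipschitz on $\prod_iK_i$. These data are available for the design.

No rank condition is imposed on $g_i$, which may even vanish. Our guarantees hold for every disturbance signal, so they also cover state-dependent terms $w_i(x,t)\in W_i$.

Choose $v>0$ and $\ell\ge0$ such that, for all $i$, $|\Phi_i+w_i|\le v$ on $K_i\times U_i\times W_i$, and $\Phi_i(\cdot,u_i)$ is $\ell$-Lipschitz on $K_i$ for all $u_i\in U_i$. By symmetry of $W_i$, we also have $|\Phi_i|\le v$ and $|w_i|\le v$.

**Communication graph:** The agents share a clock with rounds $t_m=mh$, where $h=T/M$ for a positive integer $M$. A message sent at $t_m$ along an edge of the directed graph $\mathcal G_C[m]$ arrives at $t_{m+1}$. Let $D_{ij}\in\{0,1,\dots,\infty\}$ be a known bound on the number of rounds needed to relay a message from $i$ to $j$, starting in any round. For a time-invariant graph $\mathcal G_C$, we take the length of a shortest path.

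**Task dependency graph:** The specification is $\phi=\bigwedge_i\phi_i$, where $\phi_i$ involves only the agents in a set $S_i\ni i$. The graph $\mathcal G_T$ has an edge $(i,j)$ whenever $j\in S_i$. We write $I_j:=\{i:j\in S_i\}$ and call $\nu:=\max_j|I_j|$ the *task degree*. Let $D$ be the largest $D_{ij}$ over all $i,j$ in the same weakly connected component of $\mathcal G_T$.

**Assumption 2.** $D<\infty$.

Assumption 2 holds with $D\le(N-1)B$ if the union of any $B$ consecutive communication graphs is strongly connected. On time-invariant graphs it cannot be dropped, by Theorem 2(i).

### 2.3 Overlapping teams

Instead of partitioning the MAS into clusters, we use weighted groups of tasks that may overlap.

**Definition 1.** A *team* is a nonempty set $A\subseteq\mathcal V$ of task indices. Its *members* are the agents in $S(A):=\bigcup_{i\in A}S_i$. For an integer $R\ge0$, let $\mathcal A_R$ be the family of teams with $D_{jl}\le R$ for all $j,l\in S(A)$. The *defect* $\theta(R)$ is the least $\theta$ for which there are weights $\lambda_A\ge0$, $A\in\mathcal A_R$, with

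$$\sum_{A:\,j\in S(A)}\lambda_A\le1\quad(j\in\mathcal V),\qquad \Lambda_i:=\sum_{A\ni i}\lambda_A\ge1-\theta\quad(i\in\mathcal V). \tag{5}$$

Since $i\in S_i$, we have $\Lambda_i\le1$, so $\theta(R)\in[0,1]$. Giving weight one to each weakly connected component of $\mathcal G_T$ shows that $\theta(D)=0$.

### 2.4 State observer

Fix a map $Q_i:X_i\to X_i$ with finite range and $|Q_i(x)-x|\le vh$. Fix also a finite set $\hat U_i\subseteq U_i$ such that each $u\in U_i$ has a rounding $\hat u\in\hat U_i$ with $|g_i(x)(u-\hat u)|\le vh$ on $K_i$. Both exist by compactness.

At time $0$, agent $i$ sends $Q_i(x_i(0))$. From its own state and input it computes

$$\omega_i(t):=x_i(t)-x_i(0)-\int_0^t\Phi_i(x_i,u_i)\,ds=\int_0^tw_i\,ds.$$

At time $t_{m+1}$ it sends the vertex $\hat w_i[m]$ of $W_i$ with coordinates

$$\hat w_{il}[m]=\bar w_{il}\operatorname{sgn}\Big(\omega_{il}(t_{m+1})-h\sum_{m'<m}\hat w_{il}[m']\Big). \tag{6}$$

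Thus agent $i$ generates $n_i$ bits per round, and it relays the messages of the others. We identify a sequence with the signal that takes its $m$-th value on $[t_m,t_{m+1})$.

**Lemma 1.** $|\omega_i(t)-\int_0^t\hat w_i\,ds|\le2vh$ for all $t\in[0,T]$.

*Proof.* Let $e(t)$ be one coordinate of the difference and $\bar w\le v$ the corresponding bound. We have $e(0)=0$. Suppose $|e(t_m)|\le h\bar w$. The argument $\xi$ of the sign in (6) then satisfies $|\xi|\le2h\bar w$, so $|e(t_{m+1})|=|\xi-h\bar w\operatorname{sgn}\xi|\le h\bar w$. The claim follows because $|\dot e|\le2\bar w$ and every $t$ is within $h/2$ of some $t_m$. $\square$

The observer of a team $A$ is

$$\dot{\hat x}^A_j=\Phi_j(\hat x^A_j,\hat u^A_j)+\hat w_j,\qquad \hat x^A_j(0)=Q_j(x_j(0)),\qquad j\in S(A). \tag{7}$$

Its inputs $\hat u^A_j[m]\in\hat U_j$ are specified in Section 3.

As a benchmark we use *centralized strategies* in the sense of Elliott and Kalton (1972). These are maps $\alpha$ from global disturbance signals to admissible global inputs such that, for every $t$, disturbances that agree a.e. on $[0,t]$ produce inputs that agree a.e. on $[0,t]$. They include all well-posed causal feedback laws. The best robustness that can be guaranteed from $x^0$ is

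$$\rho^\star(x^0):=\sup_\alpha\inf_w\rho^\phi\big(x(\cdot\,;x^0,\alpha[w],w)\big). \tag{4}$$

Two solutions with the same initial state differ by at most $2vT$. By (2), every controller therefore achieves at least $\rho^\star(x^0)-2LvT$.

**Problem 1.** Design inputs $u_i(t)\in U_i$, computed from local measurements and received messages, that make $\rho^\star(x(0))-\rho^\phi(x)$ small for all initial states and disturbances.

## 3. Observer-based Task Satisfaction

A nonconcave task may require a discrete choice, and agents with slightly different estimates may choose differently. We avoid this by making (7) a function of the transmitted symbols alone. All members then compute the same trajectory $\hat x^A$, so the decision rule need not be continuous.

Given the quantized initial states of its members, team $A$ considers the finite game

$$J_A:=\min_{\hat w[0]}\max_{\hat u^A[0]}\cdots\min_{\hat w[M-1]}\max_{\hat u^A[M-1]}\ \min_{i\in A}\rho^{\phi_i}(\hat x^A). \tag{8}$$

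Here $\hat w[m]$ ranges over the vertices of $\prod_{j\in S(A)}W_j$, and $\hat u^A[m]$ over $\prod_{j\in S(A)}\hat U_j$. Backward induction with a fixed tie-breaking rule produces a table. It gives $\hat u^A[m]$ as a function of the quantized initial states and of $\hat w[0],\dots,\hat w[m]$. For every symbol sequence, it ensures

$$\rho^{\phi_i}(\hat x^A)\ge J_A\qquad\text{for all }i\in A. \tag{9}$$

To compare $J_A$ with $\rho^\star$, and the estimates with the true states, we use the following bound.

**Lemma 2.** Let $y,y'$ be $K_i$-valued solutions of (3) on $[0,T']$, $T'\le T$, under admissible pairs $(u,w)$ and $(u',w')$. Suppose that, for all $t\le T'$,

$$\Big|y(0)-y'(0)+\int_0^t\big(\Phi_i(y,u)-\Phi_i(y,u')+w-w'\big)ds\Big|\le\eta.$$

Then $|y(t)-y'(t)|\le\eta e^{\ell T}$ on $[0,T']$.

*Proof.* The remaining part of $y(t)-y'(t)$ is $\int_0^t(\Phi_i(y,u')-\Phi_i(y',u'))ds$. Its norm is at most $\ell\int_0^t|y-y'|ds$, so Grönwall's inequality applies. $\square$

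**Lemma 3.** Under Assumption 1, every team satisfies

$$J_A\ge\rho^\star(x(0))-C_1h,\qquad C_1:=Lve^{\ell T}\big((\ell+1)T+3\big).$$

*Proof.* Fix a centralized strategy $\alpha$. Given a symbol sequence of the members, extend it by zero to the other agents. This gives an admissible disturbance $\hat w$. Let $u=\alpha[\hat w]$, and let $y$ be the solution from $x(0)$ under $(u,\hat w)$.

The mean $\bar u_j[m]$ of $u_j$ over $[t_m,t_{m+1}]$ lies in $U_j$. Let $\hat u^A_j[m]$ be its rounding. Since $\alpha$ is nonanticipative, this choice depends only on $\hat w[0],\dots,\hat w[m]$. It is therefore a legal strategy in (8).

We bound the integral of $\Phi_j(y_j,u_j)-\Phi_j(y_j,\hat u^A_j)$. Over a full round, freezing $y_j$ at $y_j(t_m)$ changes it by at most $\ell vh^2$. The frozen integral equals $h\,g_j(y_j(t_m))(\bar u_j[m]-\hat u^A_j[m])$, whose norm is at most $vh^2$. There are at most $T/h$ full rounds, and an incomplete round contributes at most $2vh$.

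The initial error is at most $vh$, and the disturbances coincide. Lemma 2 gives

$$|y_j-\hat x^A_j|\le\big((\ell+1)T+3\big)vh\,e^{\ell T},\qquad j\in S(A).$$

By (2), $\rho^{\phi_i}(\hat x^A)\ge\rho^\phi(y)-C_1h$ for all $i\in A$. Moreover, $\rho^\phi(y)$ is at least the value guaranteed by $\alpha$ in (4). Taking the supremum over $\alpha$ proves the claim. $\square$

The symbols arrive late, so the agents can only apply delayed inputs. The next lemma bounds the effect.

**Lemma 4.** Let Assumption 1 hold, let $\tau\ge h$, and let $\hat u_j$ be any $U_j$-valued signal. Let $\hat x_j$ solve the equation in (7) with input $\hat u_j$. If the admissible input $u_j$ satisfies $u_j(t)=\hat u_j(t-\tau)$ for $t\ge\tau$, then

$$|x_j(t)-\hat x_j(t)|\le7v\tau e^{\ell T}\qquad\text{on }[0,T].$$

*Proof.* For $t\le\tau$, the error is at most $vh+2v\tau\le3v\tau$. If $\tau<T$, compare $y(t):=x_j(t+\tau)$ with $\hat x_j(t)$ on $[0,T-\tau]$. The two have the same input, and $|y(0)-\hat x_j(0)|\le v\tau+vh$. By Lemma 1, their integrated disturbances differ by

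$$\Big|\omega_j(t+\tau)-\omega_j(\tau)-\int_0^t\hat w_j\,ds\Big|\le|\omega_j(t+\tau)-\omega_j(t)|+|\omega_j(\tau)|+2vh\le4v\tau.$$

Lemma 2 gives $|x_j(t+\tau)-\hat x_j(t)|\le6v\tau e^{\ell T}$. It remains to add $|\hat x_j(t)-\hat x_j(t+\tau)|\le v\tau$. $\square$

## 4. Decentralized Observer-based Controller

Choose $R$, weights satisfying (5), and default inputs $u_j^\circ\in U_j$. Set $\tau:=(R+1)h$. Agent $j$ applies

$$u_j(t)=\begin{cases}u_j^\circ,&t<\tau,\\ \hat u_j(t-\tau),&t\ge\tau,\end{cases}\qquad \hat u_j:=u_j^\circ+\sum_{A:\,j\in S(A)}\lambda_A\big(\hat u^A_j-u_j^\circ\big). \tag{10}$$

We call an instance of Problem 1 *convex* if every $f_i$ is affine, every $g_i$ is constant, and every $\phi_i$ is a concave always-task. The main result is the following.

**Theorem 1.** Consider the MAS (3) under Assumptions 1 and 2, with an arbitrary task graph and tasks of the form (1). Let

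$$C:=Lve^{\ell T}\big((\ell+1)T+10\big).$$

The controller (10) can be implemented over the network and respects the input constraints. For all admissible initial states and disturbances, the following hold.

(i) If $R=D$ and each weakly connected component of $\mathcal G_T$ is a team of weight one, then

$$\rho^\phi(x)\ge\rho^\star(x(0))-C(D+1)h. \tag{11}$$

(ii) If the instance is convex, $R\ge0$ is any integer, and the weights attain $\theta(R)$, then

$$\rho^\phi(x)\ge\rho^\star(x(0))-C(R+1)h-2LvT\,\theta(R). \tag{12}$$

In particular, $\phi$ is satisfied whenever the relevant right-hand side is positive.

*Proof.* Step A treats implementation and tracking. Steps B and C prove (i) and (ii).

**Step A (implementation).** Let $A\in\mathcal A_R$ and $j,l\in S(A)$. The symbol $\hat w_l[m]$ is generated at $t_{m+1}$ and reaches $j$ by $t_{m+1+R}=t_m+\tau$. The quantized initial state of $l$ arrives by $t_R$. Agent $j$ can thus read $\hat u^A_j[m]$ from the table when (10) first needs it.

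By (5), $\hat u_j$ is a convex combination of points of $U_j$, so $u_j(t)\in U_j$. Let $\hat x_j$ solve the equation in (7) with input $\hat u_j$. Lemma 4 and (2) give

$$\rho^{\phi_i}(x)\ge\rho^{\phi_i}(\hat x)-7Lv\tau e^{\ell T},\qquad i\in\mathcal V. \tag{13}$$

Note also that $C_1h+7Lv\tau e^{\ell T}\le C\tau$.

**Step B (general tasks).** Let $A$ be the component containing $i$. Every $j\in S_i$ has $\hat u_j=\hat u^A_j$, and hence $\hat x_j=\hat x^A_j$. Combining (9), Lemma 3 and (13), and minimizing over $i$, gives (11).

**Step C (convex instances).** If $\theta(R)=1$, then (12) follows from the bound stated after (4). Otherwise, fix $i$, so that $\Lambda_i>0$. Every $j\in S_i$ is a member of every team containing $i$. We may therefore define

$$y_j:=\sum_{A\ni i}\frac{\lambda_A}{\Lambda_i}\hat x^A_j,\qquad j\in S_i.$$

The coefficients do not depend on $j$. Concavity, (9) and Lemma 3 yield

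$$\rho^{\phi_i}(y)\ge\rho^\star(x(0))-C_1h.$$

For a fixed initial state $Q_j(x_j(0))$ and disturbance $\hat w_j$, the solution of (7) is an affine function of the input. Thus $y_j$ is the solution for the input $u'_j:=\sum_{A\ni i}(\lambda_A/\Lambda_i)\hat u^A_j$.

By (10), $\hat u_j=\Lambda_iu'_j+(1-\Lambda_i)u''_j$ for some $U_j$-valued signal $u''_j$. Let $y''_j$ be the solution for $u''_j$. Then $\hat x_j=\Lambda_iy_j+(1-\Lambda_i)y''_j$, and

$$|\hat x_j-y_j|=(1-\Lambda_i)|y''_j-y_j|\le2vT\,\theta(R).$$

Now (2) and (13) give the bound in (12) for $\rho^{\phi_i}(x)$. Minimizing over $i$ completes the proof. $\square$

**Remark 1.** The constant $C$ depends only on $L$, $v$, $\ell$ and $T$. It does not involve $N$ or the size and nesting depth of the formulas. The weights are computed from the two graphs alone. Apart from them, agent $j$ uses only the models, tasks and symbols of agents $l$ with $D_{lj}\le R$. The table for (8) can be exponentially large in $M$ and in the number of members.

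We now return to the setting of Zaccherini et al. (2026a). Their links are instantaneous, so $h$ is a free design parameter. The unknown terms are removed by a standard funnel loop (Ilchmann et al., 2002; Bechlioulis and Rovithakis, 2008).

**Corollary 1.** In place of Assumption 1, suppose that the inputs are unconstrained, that $f_i$ and $g_i$ are locally Lipschitz with $g_ig_i^\top\succ0$, and that $w_i(x,t)$ is continuous and bounded. The terms $f_i$ and $w_i$ may be unknown. Let Assumption 2 hold with $D$ independent of $h$, and let the tasks be any formulas (1) with locally Lipschitz predicates. Let $X$ be a compact set such that every $x^0\in X$ is the initial value of a continuous signal with $\rho^\phi>0$.

Then there are $v,\delta,h_0>0$ with the following property. Suppose each agent runs the controller of Theorem 1(i), with $h\le h_0$, on the virtual system $\dot z_i=a_i$, $|a_i|\le v$, $z_i(0)=x_i(0)$, and applies

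$$u_i=-\frac{g_i(x_i)^\top(x_i-z_i)}{\delta^2-\|x_i-z_i\|^2}.$$

Then every maximal solution starting in $X$ exists on $[0,T]$, has bounded inputs, and satisfies $\rho^\phi(x)>0$.

*Proof.* By (2), the signal starting at $x^0$ can be taken piecewise linear. Its translates retain at least half its robustness for all initial states near $x^0$. A finite cover of $X$ gives $v,c>0$ such that the virtual system has $\rho^\star\ge c$ on $X$.

The virtual system satisfies Assumption 1, with $X_i$ the projection of $X$ and $W_i=\{0\}$. Take $L$ valid on the closed unit neighborhood of $\prod_iK_i$. Choose $\delta\le1$ and $h_0$ with $L\delta\le c/3$ and $C(D+1)h_0\le c/3$. Theorem 1(i) gives $\rho^\phi(z)\ge2c/3$.

Let $e_i=x_i-z_i$, so that $e_i(0)=0$. While $\|e_i\|<\delta$, the state $x_i$ lies in a fixed compact set. There are thus constants $\kappa,\beta>0$ with $g_ig_i^\top\succeq\kappa I$ and $\|f_i+w_i-\dot z_i\|\le\beta$. Almost everywhere,

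$$\frac12\frac{d}{dt}\|e_i\|^2\le\beta\delta-\frac{\kappa\|e_i\|^2}{\delta^2-\|e_i\|^2}.$$

For some $\delta'\in(0,\delta)$, the right-hand side is negative whenever $\|e_i\|\in[\delta',\delta)$. Hence $\|e_i\|\le\delta'$ throughout, which gives existence on $[0,T]$ and bounded inputs. By (2), $\rho^\phi(x)\ge c/3$. $\square$

**Remark 2.** The condition on $X$ is necessary for any controller to achieve positive robustness from every point of $X$. It replaces Assumptions 3, 7, 13, 15, 19, 21 and 22 of Zaccherini et al. (2026a), as well as their restriction to an STL fragment.

## 5. Lower Bounds on the Loss of Robustness

In this section $\mathcal G_C$ is time-invariant, $\mathcal G_T$ has an edge between distinct agents, and $h=1/M$. An instance is *normalized* if each $\phi_i$ involves only $S_i$ and Assumption 1 holds with $T=v=\ell=L=1$.

A *network controller* assigns a centralized strategy to each $x^0$, in such a way that $u_j(t)$ depends only on those $x^0_l$ and $w_l$ with $D_{lj}h\le t$. This covers every deterministic protocol on the network, even one with unlimited messages and full knowledge of all models and tasks. Its *loss* is $\sup_{x^0,w}(\rho^\star(x^0)-\rho^\phi(x))$.

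Let $P$ be the supremum, over normalized instances, of the infimal loss of a network controller. Let $P_c\le P$ be the same supremum over convex instances. Finally, set

$$\pi:=\min_{R\ge0}\big\{(R+1)h+\theta(R)\big\}.$$

**Theorem 2.** (i) For every such pair of graphs, including those with $D=\infty$,

$$\tfrac12\min\{1,Dh\}\le P\le66\min\{1,Dh\}.$$

(ii) If $\mathcal G_C$ is undirected and connected, then

$$\frac{\pi}{51\,\nu^2\lceil\log_2(2/h)\rceil}\le P_c\le33\,\pi.$$

Part (ii) rests on the next lemma, which shows that a small loss forces the defect to decay. Let $k:=\max_i\max_{j\in S_i}D_{ij}\ge1$.

**Lemma 5.** Let $\mathcal G_C$ be undirected and connected, and let $\varepsilon>P_c$. Then $\min\{1,kh\}\le2\varepsilon$. Moreover, for all integers $R\ge2k$ and $r\ge1$ with $rh\le1$,

$$\theta(R+2r+2k)\le2\nu\varepsilon+\frac{8\nu^2\varepsilon}{rh}\,\theta(R). \tag{14}$$

*Proof.* For the first claim, pick $j\in S_i$ with $D_{ij}=k$. Give agent $j$ a constant state $\sigma\in\{-1,1\}$. Let $\dot y_i=u_i\in[-1,1]$ with $y_i(0)=0$, and let $\phi_i=G_{[1,1]}(-|y_i-\sigma|/2\ge0)$. All other tasks have the constant predicate function $0$. Then $\rho^\star=0$.

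Under a network controller, $y_i$ does not depend on $\sigma$ up to time $\delta:=\min\{1,kh\}$. For one value of $\sigma$ we have $\sigma y_i(\delta)\le0$, and hence $\sigma y_i(1)\le1-\delta$. The loss is thus at least $\delta/2$.

To prove (14), we construct an allocation problem in which the agents must commit to their shares at time $t^\circ:=rh$. Put $R':=R+2r+2k$.

**Step A (the instance).** Linear programming duality for (5) at radius $R'$ gives vectors $p,q\ge0$ with

$$p(\mathcal V)=1,\qquad q(\mathcal V)=1-\theta(R'),\qquad p(A)\le q(S(A))\quad\text{for all }A\in\mathcal A_{R'}. \tag{15}$$

Since $R\ge2k$, all singletons belong to $\mathcal A_R\subseteq\mathcal A_{R'}$. In particular, $p_i\le q(S_i)$.

Agent $j$ has state $(b_j,y_j,z_j)\in\mathbb R\times\mathbb R^{I_j}\times\mathbb R^{I_j}$ and no disturbance. The coordinate $b_j\in\{0,1\}$ is constant, and $y_j(0)=z_j(0)=0$. The inputs are $\dot y_j$ and $\dot z_j$, each a nonnegative vector with sum at most one. The task $\phi_i$ is the conjunction of

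$$G_{[t^\circ,1]}\Big(-\frac1\nu\Big|\sum_{l\in I_i}z_{il}-t^\circ\Big|\ge0\Big), \tag{16a}$$

$$G_{[1,1]}\Big(\frac12(z_{il}-t^\circ y_{il})\ge0\Big),\qquad l\in I_i, \tag{16b}$$

$$G_{[1,1]}\Big(\frac{\sum_{j\in S_i}q_jy_{ji}-p_ib_i}{2q(S_i)}\ge0\Big). \tag{16c}$$

If $q(S_i)=0$, then $p_i=0$ and (16c) is omitted. The instance is convex and normalized. For $B\subseteq\mathcal V$, *run $B$* means that $b$ is the indicator vector of $B$.

We use the supply-demand theorem (Gale, 1957) in the following form. If $p(B')\le q(S(B'))$ for all $B'\subseteq B$, then there are probability vectors $y^*_j$ on $I_j$ such that $\sum_{j\in S_i}q_jy^*_{ji}\ge p_i$ for all $i\in B$.

Nonempty subsets of a team in $\mathcal A_{R'}$ are again in $\mathcal A_{R'}$. By (15), the theorem therefore applies to every $B\in\mathcal A_{R'}$. The trajectories $y_j(t)=ty^*_j$ and $z_j(t)=\min\{t,t^\circ\}y^*_j$ then show that $\rho^\star\ge0$ in run $B$.

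**Step B (one team).** Take a network controller with loss at most $\varepsilon$. Let $z^\circ_j$ be the value of $z_j(t^\circ)$ in run $\mathcal V$. Its entries are nonnegative and sum to at most $t^\circ$, so there is a probability vector $\zeta_j\ge z^\circ_j/t^\circ$. Set $c_i:=\sum_{j\in S_i}q_j\zeta_{ji}$. Then $\sum_ic_i=q(\mathcal V)$.

Fix $A\in\mathcal A_R$, and let $B$ be the set of agents within distance $r$ of $S(A)$. All of $S(B)$ is within distance $r+k$ of $S(A)$, so $B\in\mathcal A_{R'}$. Hence every formula in (16) has robustness at least $-\varepsilon$ in run $B$.

Up to time $t^\circ$, a member $j\in S(A)$ cannot distinguish run $B$ from run $\mathcal V$. Thus $z_j(t^\circ)=z_j^\circ$ in run $B$. The vector $z_j(1)-z^\circ_j$ is nonnegative, and by (16a) its sum is at most $2\nu\varepsilon$. Together with (16b), this gives

$$\sum_{i\in A\cap I_j}y_{ji}(1)\le\sum_{i\in A\cap I_j}\zeta_{ji}+\frac{4\nu\varepsilon}{t^\circ}. \tag{17}$$

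If $I_j\subseteq A$, the last term can be dropped, because the left sum is at most one and the right sum equals one. An error thus arises only on

$$\partial A:=\{j\in S(A):I_j\not\subseteq A\}.$$

Since $A\subseteq B$, (16c) gives $\sum_{j\in S_i}q_jy_{ji}(1)\ge p_i-2\varepsilon q(S_i)$ for all $i\in A$. Summing over $i\in A$ and using (17), we obtain

$$\sum_{i\in A}\big(p_i-c_i-2\varepsilon q(S_i)\big)\le\frac{4\nu\varepsilon}{t^\circ}\,q(\partial A). \tag{18}$$

**Step C (averaging over teams).** Take weights attaining $\theta(R)$, and add $1-\Lambda_i\le\theta(R)$ to the weight of each singleton $\{i\}$. The teams containing any given task now have total weight one.

Fix $j$. For each $i\in I_j$, (5) shows that the teams with $j\in S(A)$ and $i\notin A$ had original weight at most $\theta(R)$. The added singletons having $j$ as a member weigh at most $\nu\theta(R)$ in total. Hence the teams with $j\in\partial A$ have total new weight at most $2\nu\theta(R)$.

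Now sum (18) with the new weights. We have $\sum_i(p_i-c_i)=\theta(R')$ and $\sum_iq(S_i)\le\nu$, so the left side is at least $\theta(R')-2\nu\varepsilon$. Since $q(\mathcal V)\le1$, the right side is at most $8\nu^2\varepsilon\,\theta(R)/t^\circ$. This proves (14). $\square$

*Proof of Theorem 2.* **Step A (upper bounds).** The symbols of agent $l$ depend only on $x_l^0$ and $w_l$, so (10) is a network controller. For normalized instances, $C=12e<33$, and no controller loses more than $2$. Both upper bounds follow from Theorem 1 and $D+1\le2D$.

**Step B (general tasks).** Pick $i_0,j_0$ in the same component of $\mathcal G_T$ with $D_{i_0j_0}=D$. Set $\delta:=\min\{1,Dh\}$ and $c:=1-\delta/2\ge\delta/2$. Every agent has a coordinate with $\dot y_j=u_j\in[-1,1]$ and $y_j(0)=0$. Agent $i_0$ has a second coordinate with $\dot\xi=w\in[-1,1]$ and $\xi(0)=0$. Let

$$\phi_i=\bigvee_{\sigma=\pm1}G_{[1,1]}\bigwedge_{j\in S_i}(\sigma y_j-c\ge0),$$

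and add to $\phi_{i_0}$ the conjunct

$$\bigvee_{\sigma=\pm1}\Big(G_{[\delta/2,\delta/2]}(\sigma\xi\ge0)\wedge G_{[1,1]}(\sigma y_{i_0}-c\ge0)\Big).$$

A centralized strategy can wait until $\delta/2$ and then give every agent the velocity $\operatorname{sgn}\xi(\delta/2)$. Hence $\rho^\star\ge0$.

Suppose a network controller has loss at most $\varepsilon<\delta/2$, and let $w\equiv\sigma\in\{-1,1\}$. For each $i$, the values $y_j(1)$, $j\in S_i$, share a sign and have modulus at least $c-\varepsilon>0$. The sign is therefore constant on the component. In the added conjunct, the branch $-\sigma$ has robustness at most $-\delta/2<-\varepsilon$, so the common sign is $\sigma$. It follows that $\sigma y_{j_0}(1)\ge c-\varepsilon>1-\delta$.

However, $y_{j_0}(\delta)$ does not depend on $\sigma$. For one value of $\sigma$ we have $\sigma y_{j_0}(\delta)\le0$, and so $\sigma y_{j_0}(1)\le1-\delta$. This contradiction proves $P\ge\delta/2$.

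**Step C (convex instances).** Let $\varepsilon>P_c$ and $n:=\lceil\log_2(2/h)\rceil$. If $\varepsilon\ge1/(18\nu^2)$, then $\pi\le2\le36\nu^2\varepsilon$.

Otherwise, Lemma 5 gives $h\le kh\le2\varepsilon$. Take $r:=\lceil16\nu^2\varepsilon/h\rceil$, so that $rh\le18\nu^2\varepsilon\le1$. Then (14) yields

$$\theta(R+2r+2k)\le2\nu\varepsilon+\tfrac12\theta(R)\qquad(R\ge2k).$$

Iterate $n$ times from $R=2k$, and put $R_n:=2k+n(2r+2k)$. Since $2^{-n}\le h/2\le\varepsilon$,

$$\theta(R_n)\le(4\nu+1)\varepsilon,\qquad(R_n+1)h\le6\varepsilon+40n\nu^2\varepsilon.$$

In both cases $\pi\le51n\nu^2\varepsilon$. Letting $\varepsilon\downarrow P_c$ completes the proof. $\square$

## 6. Case Study

We evaluate the bounds analytically on two families of undirected connected networks with $N\ge2$. In both, $S_i$ consists of $i$ and its communication neighbors. Thus $k=1$, $D$ is the diameter, and $\nu$ is the maximum degree plus one. For these families the logarithmic gap of Theorem 2(ii) disappears.

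**Corollary 2.** (a) On a $d$-dimensional rectangular grid, with constants depending only on $d$,

$$P=\Theta(\min\{1,Dh\}),\qquad P_c=\Theta(\min\{Dh,\sqrt h\}).$$

(b) Suppose the network is an expander, in the sense that for some $\gamma>0$, $|S(A)|\ge(1+\gamma)|A|$ whenever $|A|\le N/2$. Then $P$ and $P_c$ are both $\Theta(\min\{1,h\log N\})$, with constants depending only on $\gamma$ and $\nu$.

*Proof.* (a) The claim on $P$ is Theorem 2(i). For $R\ge1$, tile $\mathbb Z^d$ by cubes with $s=\lfloor R/d\rfloor+1$ points per side. For each of the $s^d$ shifts and each cube $Z$, add weight $s^{-d}$ to the team $\{i:S_i\subseteq Z\}$, if it is nonempty.

These teams lie in $\mathcal A_R$, and an agent is a member of at most one team per shift. A given $S_i$ is cut by at most a fraction $2d/s$ of the shifts. Hence $\theta(R)\le2d^2/R$. The choices $R=D$ and $R=\lceil h^{-1/2}\rceil$ give the upper bound on $P_c$.

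For $R<D$, take a shortest path $i_0,\dots,i_{R+1}$ between two agents at distance $R+1$, and weights attaining $\theta(R)$. By (5), applied to agent and task $i_{m+1}$, the teams containing $i_m$ but not $i_{m+1}$ weigh at most $\theta(R)$. No team in $\mathcal A_R$ contains both endpoints. Therefore $1-\theta(R)\le(R+1)\theta(R)$, that is, $\theta(R)\ge1/(R+2)$.

Let $\varepsilon>P_c$ and $r:=\lfloor\min\{D/3-1,h^{-1/2}\}\rfloor$. If $r\ge2$, then $3r+2<D$ and $r^2h\le1$. Inequality (14) with $R=r$ gives

$$\frac1{5r}\le\theta(3r+2)\le\frac{18\nu^2d^2\varepsilon}{r^2h}.$$

Thus $\varepsilon\ge rh/(90\nu^2d^2)$, which has the claimed order because $\nu\le2d+1$. If $r<2$, then $\min\{Dh,\sqrt h\}\le9h$, and Lemma 5 gives $\varepsilon\ge h/2$.

(b) Balls grow by a factor of at least $1+\gamma$ until they contain more than $N/2$ agents. Hence $D=O(\log N)$, and Theorem 2(i) gives both upper bounds.

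A team in $\mathcal A_R$ has at most $\nu^R$ elements. If $\nu^R\le N/2$, summing (5) gives

$$N\ge\sum_A\lambda_A|S(A)|\ge(1+\gamma)\sum_A\lambda_A|A|\ge(1+\gamma)(1-\theta(R))N,$$

so $\theta(R)\ge\gamma/(1+\gamma)$.

Let $\varepsilon>P_c$ and $r:=\lfloor\min\{\frac12\log_\nu(N/2)-2,\ 1/h\}\rfloor$. If $r\ge1$, then (14) with $R=2$ gives $\gamma/(1+\gamma)\le10\nu^2\varepsilon/(rh)$, which is the claimed lower bound. If $r<1$, then $N$ is bounded in terms of $\nu$, and $\varepsilon\ge h/2$ suffices. $\square$

On a grid with convex instances, observers of range about $h^{-1/2}$ hops therefore give a loss of $O(\sqrt h)$, however many agents there are. For general tasks the worst-case loss grows with the diameter until it is of order one, even though every task involves only direct neighbors of its owner.

## 7. Conclusion and Future Work

For known models and a synchronous network, a decentralized observer-based controller enforces every bounded-time STL specification with Lipschitz predicates whose centralized robustness exceeds $C(D+1)h$. It needs neither acyclicity, concavity nor full actuation, and the worst-case order of its loss is optimal on every time-invariant network. For convex instances on undirected networks, the worst-case loss is determined up to a factor $O(\nu^2\log(2/h))$, and up to constants on grids and expanders with nearest-neighbor tasks. It remains open whether this factor can be removed in general, and for which specifications the game (8) can be replaced by a polynomial-time design.
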